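# Algorithmic Sufficient Statistics in Polynomial Time: a Characterization of Public-Key Encryption

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sufficient statistics that are polynomial-time samplers with quickly decodable, nearly minimal descriptions. We consider three properties, all for randomized polynomial time with logarithmic advice. The first says that the statistic yields bit-by-bit codes as short, on average, as those obtained from its description. The other two concern an individual string and assume that the description gives the next-bit probabilities of a suffix. They say that the statistic alone converts this suffix into pure noise, and that the suffix only shifts the structure function.

We prove that each property holds for all large time bounds if and only if infinitely-often secure public-key encryption does not exist. Each holds for infinitely many time bounds if and only if public-key encryption does not exist. Security is against uniform adversaries.

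## 1 Introduction

A sufficient statistic $A$ for a binary string $x$ gives a nearly optimal description of $x$ in two parts: a shortest program $A^*$ for $A$, and the index of $x$ in $A$ [5]. Vereshchagin [20] asked when $A$ deserves to be called a denoised version of $x$. He showed that if a short total program maps $x$ to $A$, then $x$ and the pair ($A$, noise) can be transformed into each other by short total programs. Hence the structure functions of $x$ and $A$ differ by a shift [20, Theorem 7].

A total program may run for an astronomical time. Can the noise be removed in polynomial time? A new difficulty appears here. Without time bounds, $A$ and $A^*$ are interchangeable. With time bounds, we may be able to read $A$ off the data, and to sample from it, while $A^*$ remains out of reach. So we need to know whether $A$ is as useful as $A^*$.

We show that this question is equivalent to the existence problem for public-key encryption. Let $A$ be a fast sampler that is quickly obtained from $A^*$, and consider the following properties.

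- (I) Every bit-by-bit code quickly obtained from $A^*$ is matched, up to $o(1)$ bits of expected length, by a code quickly obtained from $A$.
- (II) If $x=uv$ and $A^*$ quickly gives the next-bit probabilities after the prefix $u$, then, given only $A$ and $u$, one can quickly convert $v$ into incompressible noise and back.
- (III) Under the same assumption, appending $v$ to $(A,u)$ shifts the polynomial-time structure function by the amount of that noise.

Theorem 5 states that each property holds for all large time bounds exactly when there is no infinitely-often secure public-key encryption. It also gives a version for ordinary security. The properties are worst-case statements about all strings and all their statistics of this kind. We do not treat the other topic of [20], the uniqueness of minimal statistics.

Polynomial-time algorithmic statistics was studied in [18]. One-way functions have been characterized by the failure of symmetry of information [12], and key agreement by the hardness of interactive Kolmogorov complexity [3].

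The closest earlier result is due to Liu, Mazor and Pass [16]. They characterize public-key encryption by the worst-case hardness of learning from the code of a computationally shallow sampler, whose labels are with high probability close to the values of a small circuit. In our setting the next bit need not be nearly determined by the preceding ones. In (I) the code obtained from $A^*$ may also be far from optimal. We show that any inverse polynomial advantage in code length suffices for encryption. This accuracy is what gives logarithmic precision for individual strings.

The proof uses Arıkan's polarization [2]. In information theory, an advantage in entropy gives secrecy [4], and polar codes achieve this [17]. Computational relatives of this principle appear in [13, 19]. Our reduction rests on the fact that polarization can be undone efficiently with no loss in code length (Lemma 7). The passage from the average case to the worst case follows the idea of [1], also used in [3, 16]. Here sufficiency itself supplies the incompressibility that it needs.

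## 2 Kolmogorov complexity and encryption

We write $l(x)$ for the length of $x$ and $x_{<j}$ for its first $j-1$ bits. Logarithms are binary. Fix a universal machine with polynomial simulation overhead. Randomized programs read a separate tape of random bits.

By $C(x|y)$ we denote plain Kolmogorov complexity, with no time bound. Our substitute for the total complexity of [20] is $CT^t(x|y)$. This is the least length of a randomized program that, given $y$, prints $x$ within $t$ steps with probability at least $2/3$.

The following facts are used without comment.

- $C(x|P)\le-\log P(x)+O(1)$ for every finite distribution $P$ with rational values.
- Joining a constant number of descriptions of length $t^{O(1)}$ costs $O(\log t)$ extra bits.
- The mean of a samplable variable in $[0,1]$ can be estimated in polynomial time, with inverse polynomial accuracy and exponentially small failure probability.

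**Lemma 1.** *Let $W\subseteq\{0,1\}^r$ be non-empty and let $\Phi:\mathbb F_2^{r+5}\to\mathbb F_2^r$ be a random affine map. With probability at least $31/32$ there is a string $\sigma$ of length $\lceil\log(2^r/|W|)\rceil+5$ with $\Phi(\sigma0\dots0)\in W$.*

*Proof.* The points $\Phi(\sigma0\dots0)$ are uniform and pairwise independent. On average at least 32 of them lie in $W$. Apply Chebyshev's inequality. □

A *scheme* consists of randomized polynomial-time algorithms for key generation, encryption of one bit with the public key, and decryption with the secret key. The probability of wrong decryption must be negligible in the security parameter $\kappa$. We may assume that decryption is deterministic and that all lengths depend only on $\kappa$.

A scheme is *broken on* $I\subseteq\mathbb N$ if some randomized polynomial-time algorithm guesses a random bit from its encryption and the public key with probability $1/2+\kappa^{-O(1)}$, for all large $\kappa\in I$. *Public-key encryption exists* if some scheme is not broken on any infinite set. *Infinitely-often public-key encryption exists* if some scheme is not broken on $\mathbb N$.

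We need two standard facts. A *source* is a randomized circuit $S$ that prints a pair $(y,b)$, where $b$ is a bit and $y$ is called the *view*. The *error* of an algorithm $D$ on $S$ is $\Pr[D(y)\ne b]$.

**Lemma 2.** *Let $1/\gamma$ be an integer-valued polynomial in $t$. Assume that a randomized polynomial-time algorithm, given $1^t$, prints a source $S$ and a circuit $D$, and that for large $t$ the expected error of $D$ on $S$ is at most $\gamma/(4t)$. Then there is a scheme with the following property. If it is broken on $I$, then for some randomized polynomial-time $B$ and all large $t\in I$ the expected error of $B(1^t,S,\cdot)$ on $S$ is at most $\gamma$.*

*Proof.* Generate $t/\gamma$ independent pairs $(S,D)$ and publish the sources. To encrypt a bit, run each source once. Send the views, together with the sum modulo 2 of the message and all the produced bits. Decryption errs with probability at most $1/4$. Repeat this $t$ times with fresh keys and decrypt by majority.

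By a hybrid argument, an attack guesses the sum of $t/\gamma$ independent bits $b$ from the corresponding pairs $(S,y)$ with inverse polynomial advantage. The uniform version of Yao's XOR lemma for samplable distributions (see [14]) converts such an algorithm into one that guesses a single bit with error at most $\gamma$, for the same large $t$. □

**Lemma 3.** *For every scheme there is a polynomial $\ell$ such that for every polynomial $N$ there is a polynomial-time map $G$ from $\ell(\kappa)$ bits to $N(\kappa)$ bits with the following property. Let $s$ and $v$ be independent uniform strings of these lengths, and let $\mathrm{Enc}(s)$ be the bitwise encryption of $s$. Assume that a randomized polynomial-time algorithm distinguishes*
$$(pk,\mathrm{Enc}(s),G(s))\quad\text{from}\quad(pk,\mathrm{Enc}(s),v)$$
*with inverse polynomial advantage for all large $\kappa\in I$. Then the scheme is broken on $I$.*

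*Proof.* The constructions of [15] and [11] turn the scheme into a candidate one-way function, and then into a generator $G$ of any polynomial stretch. They convert a distinguisher for $G$ at parameter $\kappa$ into an attack on the scheme at the same parameter.

Now replace $\mathrm{Enc}(s)$ by $\mathrm{Enc}(0\dots0)$, then replace $G(s)$ by $v$, and then restore $\mathrm{Enc}(s)$. The given algorithm notices one of these steps, and each step yields an attack. The attacker selects a successful one by testing them on ciphertexts of its own. □

## 3 Sufficient statistics in polynomial time

A *$t$-model* is a randomized program $A$ of length at most $t$ that always stops within $t$ steps and always prints a string of the same length $n$. Let $P_A(u)$ be the probability that the output begins with $u$, and let $P_A(v|u)=P_A(uv)/P_A(u)$. If the output is uniform in a set, then $-\log P_A(x)$ is the log-cardinality of that set.

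A *predictor* is a circuit $Q$ that maps each string $w$ shorter than some bound to a rational number $Q(1|w)\in[0,1]$. For longer $w$, and for ill-formed outputs, the value is $1/2$. Put
$$Q(0|w)=1-Q(1|w),\qquad Q(v|u)=\prod_j Q(v_j|uv_{<j}),$$
and write $Q(v)$ when $u$ is empty. Arithmetic coding assigns to $w$ an interval $J_w\subseteq[0,1]$ of length $Q(w)$, and hence a code of about $-\log Q(w)$ bits. For a uniform distribution on a set, exact prediction amounts to computing lexicographic indices in that set, which is known as ranking [6].

**Definition.** A deterministic program $a$ of length at most $t$ is a *$t$-explanation* of $x$, with model $A$ and predictor $Q$, if it prints the pair $(A,Q)$ within $t$ steps, $A$ is a $t$-model with output length $l(x)$, and
$$l(a)-\log P_A(x)\le C(x)+\log t.\tag{1}$$

Inequality (1) says that $A$ is a sufficient statistic. The program $a$ plays the role of $A^*$. The predictor is whatever the holder of $a$ is able to compute, and it may be good or bad. We use one parameter for both time and precision. An $\varepsilon$-sufficient statistic is covered by taking $t\ge2^\varepsilon$.

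**Lemma 4.** *Let $a$ be a $t$-explanation of $x=uv$ with model $A$. Then the following hold, with absolute constants in the $O$-notation.*

1. *$l(a)\le C(A)+O(\log t)$, and hence $C(a)\ge l(a)-O(\log t)$.*
2. *$-\log P_A(X)\le2C(X|A)+O(\log t)$ for every set $X\ni x$ of strings of length $l(x)$.*
3. *$C(v|A,u)\ge-\log P_A(v|u)-O(\log t)$.*

*Proof.* Up to $O(\log t)$, each of the following numbers is an upper bound for $C(x)$:
$$C(A)-\log P_A(x),\qquad l(a)+2C(X|A)-\log\frac{P_A(x)}{P_A(X)},\qquad l(a)-\log P_A(u)+C(v|A,u).$$
Compare them with (1). □

## 4 Desired properties and the main theorem

We cannot expect to extract the noise for every fast sampler. If $A$ runs a pseudorandom generator on a random seed, then extracting the noise would compress the output and break the generator. In this example $A^*$ is of no help either. So we ask only for the noise that $A^*$ can extract.

Fix a sufficiently large absolute constant $e$. It is constrained in the proofs of Theorem 6 and Lemma 9. Say that $Q$ is *accurate beyond position $k$* if
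$$\mathbf E\log\frac{P_A(v'|u')}{Q(v'|u')}\le t^{-e},\tag{2}$$
where $u'v'$ is the output of $A$ and $l(u')=k$. In particular, (2) holds if $Q$ gives the true probabilities after position $k$.

For a constant $c$, consider the following properties of a number $t$.

**(I) The model is as good as its description.** Let $a$ be any $t$-explanation of some string, with model $A$ and predictor $Q$. Then there is a randomized program of length at most $c\log t$ that, given $A$, prints in time $t^c$ and with probability at least $2/3$ a predictor $Q'$ with
$$\mathbf E_{x\sim P_A}[-\log Q'(x)]\le\mathbf E_{x\sim P_A}[-\log Q(x)]+1/t.$$

The next two properties refer to every string $x=uv$ and every $t$-explanation of it whose predictor is accurate beyond position $l(u)$. Let $A$ be the model and let $m=-\log P_A(v|u)$.

**(II) The noise can be split off.** There is a string $z$ with
$$CT^{t^c}(z|A,x)\le c\log t,\qquad CT^{t^c}(v|A,u,z)\le c\log t,\qquad C(z|A,u)\ge l(z)-c\log t.$$

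The last property needs a time-bounded structure function. Let $h^t_w(i)$ be the least integer $j$ such that, with probability at least $1/2$ over the random tape, some program of length at most $\min\{i,t\}$ prints within $t$ steps a predictor $Q$ with $Q(w)\ge2^{-j}$. If there is no such $j$, the value is $\infty$.

As in [7], the program may depend on the tape. Any positive constant probability can be raised to $1/2$ by letting the program choose among $O(1)$ independent tapes. Below, $Ax$ and $Au$ denote concatenations.

**(III) The noise shifts the structure function.** For all $i$,
$$h^{t^c}_{Ax}(i+c\log t)\le h^t_{Au}(i)+m+c\log t,\tag{3}$$
$$h^{t^c}_{Au}(i+c\log t)\le\max\{h^t_{Ax}(i)-m,\,0\}+c\log t.\tag{4}$$

Suppose that $u$ is empty and that $A$ is *strong*, that is, quickly computable from $x$ by a short program. Then (II) says that $x$ is equivalent in polynomial time to the pair ($A$, noise), and (III) is the counterpart of [20, Theorem 7].

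**Theorem 5.** *The following statements hold for each of the properties (I), (II), (III).*

*(a) There is $c$ such that the property holds for all large $t$ if and only if infinitely-often public-key encryption does not exist.*

*(b) There is $c$ such that the property holds for infinitely many $t$ if and only if public-key encryption does not exist.*

In Sections 5 and 6 we construct one scheme such that, if it is broken on $I$, all three properties hold for all large $t\in I$. This proves both "if" parts. The "only if" parts follow from Theorem 11 in Section 7.

## 5 Predicting without the description

**Theorem 6.** *There is a scheme $\Pi$ with the following property. Assume that $\Pi$ is broken on $I$. Then there is a randomized algorithm that, given $t,A,n,w$ with $l(A)\le t$ and $l(w)<n\le t$, outputs in time $t^{O(1)}$ a rational number in $(0,1)$. Its mean value $R_A(1|w)$ satisfies the following for all large $t\in I$. If some string of length $n$ has a $t$-explanation with model $A$ and predictor $Q$, then for every $j\le n$*
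$$\mathbf E_{x\sim P_A}[-\log R_A(x_j|x_{<j})]\le\mathbf E_{x\sim P_A}[-\log Q(x_j|x_{<j})]+t^{-e}.\tag{5}$$

Here $R_A(0|w)$ and $R_A(v|u)$ are defined as for predictors. Note that the algorithm is given neither the explanation nor $Q$.

We need two lemmas. A *forecaster* for a source $S$ is a randomized algorithm $F$ that maps a view $y$ to a rational distribution $F(\cdot|y)$ on $\{0,1\}$. Its *loss* is
$$L(F,S)=\mathbf E[-\log F(b|y)].$$

Following [2], take two independent outputs $(y_1,b_1)$ and $(y_2,b_2)$ of $S$ and define two new sources:

- $S^0$ has view $(y_1,y_2)$ and bit $b_1\oplus b_2$;
- $S^1$ has view $(y_1,y_2,b_1\oplus b_2)$ and bit $b_2$.

Iterating, we get a source $S^\omega$ for every $\omega\in\{0,1\}^d$. It runs $S$ exactly $2^d$ times.

**Lemma 7.** *Assume that for every $\omega\in\{0,1\}^d$ we are given a forecaster $F_\omega$ for $S^\omega$ with values in $(0,1)$. Then there is a forecaster $F$ for $S$ with values in $(0,1)$ and*
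$$L(F,S)=2^{-d}\sum_\omega L(F_\omega,S^\omega).$$
*It is obtained uniformly, and its running time is polynomial in $2^d$, the size of $S$ and the running times of the $F_\omega$.*

*Proof.* Let $d=1$. Given $y_1,y_2$, one call to $F_0$ and two calls to $F_1$ produce a distribution on pairs of bits:
$$M(\beta_1,\beta_2)=F_0(\beta_1\oplus\beta_2\,|\,y_1,y_2)\cdot F_1(\beta_2\,|\,y_1,y_2,\beta_1\oplus\beta_2).$$
By definition, $\mathbf E[-\log M(b_1,b_2)]=L(F_0,S^0)+L(F_1,S^1)$.

On input $y$, the forecaster $F$ does one of two things, each with probability $1/2$:

- it sets $y_1=y$, samples $(y_2,b_2)$ from $S$, and outputs the distribution of $\beta_1$ under $M$;
- it sets $y_2=y$, samples $(y_1,b_1)$ from $S$, and outputs the distribution of $\beta_2$ under $M$ given $\beta_1=b_1$.

The two losses add up to $\mathbf E[-\log M(b_1,b_2)]$, which proves the equality.

For general $d$, apply this step recursively. Each level multiplies the number of calls by 3 and the length of the rational numbers by a constant. □

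The second lemma turns a forecaster into almost perfect guessing algorithms for a fraction of the sources $S^\omega$. The polynomial speed of polarization is known [10]. We include a proof because we need constants that do not depend on the source.

**Lemma 8.** *There is a constant $c_1$ with the following property. Let $S$ be a source and $Q$ a forecaster given by a deterministic circuit. Let $1/\delta,1/\eta\ge2$ be integers and $d=\lceil c_1\log(1/(\delta\eta))\rceil$. Given these data and $\omega\in\{0,1\}^d$, one can construct a circuit $D_\omega$, in randomized time polynomial in $1/\delta$, $1/\eta$ and the sizes of $S$ and $Q$, such that*
$$\Pr[\text{the error of }D_\omega\text{ on }S^\omega\text{ exceeds }\eta]\le L(Q,S)+5\delta.$$
*The probability is over a uniform $\omega$ and the coins of the construction.*

*Proof.* We replace $S$ by a source with a small explicit table and apply the Bayes rule to it.

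*Constructing the table:* Let $K=1/\delta$ and $\varphi(y)=\min\{\lfloor KQ(1|y)\rfloor,K-1\}$. Consider the forecast that gives probability $(\varphi+1)/(K+1)$ to 1 and $(K-\varphi)/(K+1)$ to 0. It gives each bit $\beta$ probability at least $Q(\beta|y)/(1+\delta)$, and also at least $1/(K+1)$.

By sampling, find an empirical distribution $T$ of the pair $(\varphi(y),b)$. With probability at least $1-\delta$ it is within statistical distance $\delta^2\eta2^{-d-1}$ of the true distribution. Assume that this happens. Using the forecast above, we see that the conditional entropy of $b$ given $\varphi$ under $T$ is at most
$$L(Q,S)+\log(1+\delta)+\delta^2\log(K+1)\le L(Q,S)+3\delta.\tag{6}$$

*Constructing $D_\omega$:* Regard $T$ as a source with view $\varphi$. Let $H_\omega$ be the conditional entropy of the bit of $T^\omega$ given its view. The posterior probability of that bit is computed in polynomial time by recursion on $\omega$, since each step combines two independent copies. On views of probability zero use $1/2$.

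The circuit $D_\omega$ replaces each of the $2^d$ views $y$ by $\varphi(y)$ and outputs the more probable bit. The binary entropy function satisfies $\mathrm{ent}(p)\ge2\min\{p,1-p\}$. Hence this rule errs on $T^\omega$ with probability at most $H_\omega/2$, and the error of $D_\omega$ on $S^\omega$ is at most $H_\omega/2+\eta/2$. It remains to bound the fraction of $\omega$ with $H_\omega>\eta$.

*Proving that the entropies polarize:* By the chain rule, one step turns an entropy $H$ into $H+\Delta$ and $H-\Delta$ for some $\Delta$. Write $H=\mathrm{ent}(p)$ with $p\le1/2$. Mrs. Gerber's lemma [22] states that
$$H+\Delta\ge\mathrm{ent}(2p(1-p)).$$
The ratio
$$\frac{\mathrm{ent}(2p(1-p))-\mathrm{ent}(p)}{\mathrm{ent}(p)(1-\mathrm{ent}(p))}$$
is continuous and positive on $(0,1/2)$, and it tends to 1 at both ends. So $\Delta\ge c_0H(1-H)$ for an absolute constant $c_0>0$.

Let $f(H)=\sqrt{H(1-H)}$. For $0<H<1$ put $\lambda=\Delta/H$ and $\mu=\Delta/(1-H)$. Both lie in $[0,1]$, and $\lambda+\mu\ge c_0$. Therefore
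$$\left(\frac{f(H+\Delta)+f(H-\Delta)}{2f(H)}\right)^2=\frac{2-2\lambda\mu+2\sqrt{(1-\lambda^2)(1-\mu^2)}}4\le1-\frac{(\lambda+\mu)^2}4\le1-\frac{c_0^2}4.$$
For $H\in\{0,1\}$ we have $\Delta=0$. Thus the average of $f(H_\omega)$ is at most $(1-c_0^2/4)^{d/2}$, which is at most $\delta\eta$ for a suitable $c_1$.

If $H_\omega>\eta$, then $1-H_\omega=f(H_\omega)^2/H_\omega\le f(H_\omega)/\eta$. So the indicator of the event $H_\omega>\eta$ is at most $H_\omega+f(H_\omega)/\eta$. The average of $H_\omega$ equals the initial entropy. By (6), the fraction of such $\omega$ is at most $L(Q,S)+4\delta$. Adding the failure probability of the sampling gives the claim. □

*Proof of Theorem 6.* The plan is as follows. The scheme runs a random program, as in the complete cryptosystem of [9], and publishes a source $S^\omega$ that the holder of the program can decode. An attack must decode almost all such sources for every incompressible program. Lemma 7 then turns the attack into a forecaster. Put
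$$\delta=t^{-e-1},\qquad\gamma=\delta^3/(2t)^3,\qquad\eta=\gamma/(12t).$$

*Constructing $\Pi$:* Let $t'$ be the power of two in $(t,2t]$. Choose $l,n,j<t'$ and $a\in\{0,1\}^l$ uniformly, and run $a$ for $t$ steps. Suppose that it prints a pair $(A,Q)$ and that $1\le j\le n\le t$.

Let $S$ be the source that runs $A$ for $t$ steps, obtains an $n$-bit string $x$ (or takes $x=0^n$ if there is none), and prints $(x_{<j},x_j)$. Choose $\omega$ at random and construct $D_\omega$ by Lemma 8. Test $D_\omega$ on samples from $S^\omega$. Except with probability $2^{-t}$, the test accepts if the error is at most $\eta$ and rejects if it exceeds $2\eta$.

If the test accepts, output $(S^\omega,D_\omega)$. In all other cases output a source whose view equals its bit, together with the identity circuit. For large $t$ the expected error is at most $2\eta+2^{-t}\le\gamma/(4t)$. Let $\Pi$ be the scheme given by Lemma 2.

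Assume that $\Pi$ is broken on $I$. Let $B$ be the algorithm from that lemma and let $t\in I$ be large.

*Proving that $B$ succeeds on every explanation:* Call $a$ *bad* if, for some $n,j$, the expected error of $B$ conditional on $(a,n,j)$ exceeds $\delta^2$. Each triple $(a,n,j)$ has probability at least $2^{-l(a)}(2t)^{-3}$. So among the strings of any given length, the fraction of bad ones is at most $\gamma(2t)^3/\delta^2=\delta$.

The set of bad strings can be computed from $t$. Hence every bad $a$ satisfies
$$C(a)\le l(a)-(e+1)\log t+O(\log t).$$
For large $t$ the constant in $O(\log t)$ is absolute, as $e$ and $B$ contribute only an additive constant. If $e$ is large enough, Lemma 4(1) shows that no $t$-explanation is bad.

Fix a $t$-explanation $a$, the output length $n$ of its model, and $j\le n$. Let $\xi_\omega$ be the error of $B(1^t,S^\omega,\cdot)$ on $S^\omega$. The test rejects with probability at most $L(Q,S)+5\delta+2^{-t}$. Since $a$ is not bad, the probability that the test accepts and $\xi_\omega>\delta$ is at most $\delta$. Thus
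$$\Pr_\omega[\xi_\omega>\delta]\le L(Q,S)+7\delta.\tag{7}$$

*Constructing the forecaster:* The forecaster $F_\omega$ first tests $B$ on samples from $S^\omega$. Except with probability $\delta$, this test accepts if $\xi_\omega\le\delta$ and rejects if $\xi_\omega>2\delta$. On acceptance, $F_\omega$ gives probability $1-\delta$ to the answer of $B$ on the actual view. On rejection, it outputs $1/2$.

Its loss is $O(\delta\log(1/\delta))$ if $\xi_\omega\le\delta$, and it is at most $1+O(\delta\log(1/\delta))$ in every case. By (7) and Lemma 7 we get a forecaster $F$ with
$$L(F,S)\le L(Q,S)+O(\delta\log(1/\delta))\le L(Q,S)+t^{-e}.$$

This forecaster uses only $B$ and $S$, and $S$ is built from $t,A,n,j$. On input $w$ we run it with $j=l(w)+1$. By convexity of $-\log$, replacing its output by the mean value does not increase the loss. This gives (5). □

## 6 Removing the noise

Throughout this section $\Pi$ is broken on $I$, the number $t\in I$ is large, and $R_A$ is given by Theorem 6. We first pass from averages to the individual string.

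**Lemma 9.** *Under the assumptions of (II) and (III) we have $R_A(v|u)\ge2^{-m-1}$.*

*Proof.* Sum (5) over $j>l(u)$ and add (2). We see that the Kullback–Leibler divergence of $P_A(u'v')$ from $P_A(u')R_A(v'|u')$ is at most $2t^{1-e}$. By Pinsker's inequality, the statistical distance between these distributions is at most $t^{(1-e)/2}$.

Let $X$ be the set of outputs $u'v'$ of $A$ with $R_A(v'|u')<P_A(v'|u')/2$. The probabilities of $X$ under the two distributions differ by at least $P_A(X)/2$. Hence $P_A(X)\le2t^{(1-e)/2}$.

The set $X$ can be computed from $A$, $t$ and $l(u)$. So for large $t$ we have $C(X|A)=O(\log t)$, with an absolute constant. If $e$ is large enough, Lemma 4(2) gives $x\notin X$. □

**Theorem 10.** *If $\Pi$ is broken on $I$, then for some $c$ the properties (I), (II), (III) hold for all large $t\in I$.*

*Proof.*

*Proving (I):* Let $\tau=t^{-3}$. Average polynomially many runs of the algorithm of Theorem 6, with the coins fixed in advance. With probability at least $2/3$, the resulting estimate $\hat R(1|w)$ is within $\tau$ of $R_A(1|w)$ for all $w$ shorter than $n$ simultaneously. Put
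$$Q'(\beta|w)=\frac{\hat R(\beta|w)+\tau}{1+2\tau}\ge\frac{R_A(\beta|w)}{1+2\tau}.$$
By (5), the expected code length for $Q'$ exceeds that for $Q$ by at most $t^{1-e}+3t\tau\le1/t$.

*Proving (II):* The encoder and the decoder use different coins, so we need a rounding on which they agree. Let $r_j=R_A(1|x_{<j})$ for $l(u)<j\le n$. Consider the $t+1$ grids
$$\Gamma_s=\frac1t\left(\mathbb Z+\frac s{t+1}\right),\qquad s=0,\dots,t.$$
Each $r_j$ is at distance less than $1/(2t(t+1))$ from at most one grid. So some grid $\Gamma_s$ is at least that far from all the $r_j$.

Given $s$, $A$ and $x_{<j}$, sampling finds, with exponentially small error, the cell $(\alpha_j,\alpha_j+1/t)$ of $\Gamma_s$ that contains $r_j$. Give the bits 1 and 0 the probabilities
$$\frac{\alpha_j+1/t}{1+1/t}\qquad\text{and}\qquad\frac{1-\alpha_j}{1+1/t}.$$
By Lemma 9, arithmetic coding with these probabilities assigns to $v$ an interval of length at least
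$$R_A(v|u)(1+1/t)^{-t}\ge2^{-m}/6.$$
Let $z$ name the leftmost of the longest dyadic intervals inside it. Then $l(z)\le m+5$.

Given $t,n,l(u),s$, we can compute $z$ from $A,x$ in randomized polynomial time. We can also recover $v$ from $A,u,z$ bit by bit, since the decoder needs the probabilities only at prefixes of $x$. Finally, by Lemma 4(3),
$$C(z|A,u)\ge C(v|A,u)-O(\log t)\ge l(z)-O(\log t).$$

*Proving (3):* On the first $l(Au)$ positions use a predictor witnessing $h^t_{Au}(i)$. On the remaining positions read $A$ from the prefix and use $Q'$, with coins taken from a fresh part of the tape. This adds $O(\log t)$ bits to the program. With constant probability both parts work, and then $Q'(v|u)\ge R_A(v|u)/2\ge2^{-m-2}$.

*Proving (4):* This part needs no assumption on $\Pi$. It is a polynomial-time form of the principle that many models can be traded for one simpler model [21].

We may assume that $i\le t$ and that $j=h^t_{Ax}(i)$ is finite, so that $j=t^{O(1)}$. Let $V$ be the set of strings $v'$ of length $l(v)$ with $h^t_{Auv'}(i)\le j$. It contains $v$ and can be computed from $A,u,t,i,j$. By Lemma 4(3),
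$$\log|V|\ge m-O(\log t).$$

For a fixed tape, let $Q_p$ be the predictor printed by the program $p$ within $t$ steps, if there is one. With probability at least $1/3$ over the tape, at least a quarter of all $v'\in V$ have $Q_p(Auv')\ge2^{-j}$ for some $p$ of length at most $i$. For such a tape,
$$\sum_{l(p)\le i}Q_p(Au)\ge|V|\,2^{-j-2}\ge2^{m-j}t^{-O(1)}.$$
Arrange the terms in decreasing order and group them into blocks of sizes $1,2,4,\dots,2^i$. Looking at the heaviest block, we find $d\le i$ such that at least $2^d$ programs satisfy
$$Q_p(Au)\ge2^{m-j-d}t^{-O(1)}.$$
Encode the programs by strings of length $i+1$, and read an affine map from a fresh part of the tape. By Lemma 1, with probability at least $31/32$ one of these programs $p$ can be specified by at most $i-d+6$ bits.

We spend the $d$ saved bits on improving $Q_p$. Let $J_w$ be its arithmetic coding intervals. Some dyadic interval $J$ of length $2^{-d}$ meets $J_{Au}$ in length at least $\min\{Q_p(Au),2^{-d}\}/2$. Specify $J$ and put
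$$Q^*(w)=2^d\,|J\cap J_w|\qquad\text{for }l(w)\le l(Au).$$
The ratios $Q^*(w1)/Q^*(w)$, with $0/0$ read as $1/2$, are computable in polynomial time. They define a predictor with
$$-\log Q^*(Au)\le\max\{j-m,0\}+O(\log t).$$
The whole program has length $i+O(\log t)$ and exists with constant probability. □

## 7 Strings for which denoising fails

**Theorem 11.** *Assume that for some $c$ one of the properties (I), (II), (III) holds for infinitely many $t$. Then every scheme is broken on an infinite set. If the property holds for all large $t$, then every scheme is broken on $\mathbb N$.*

*Proof.* The model will contain a public key, and its description will contain a matching secret key. The coins of key generation are too long to serve as the description, since many coin strings may give the same public key. We shorten them by hashing.

*Constructing the string and the model:* Fix a scheme whose key generation uses $r$ coins. Choose a public key $pk$, an affine map $\Phi$ as in Lemma 1, and a seed $s$ as in Lemma 3. Let
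$$x=uv,\qquad u=(\Phi,pk,\mathrm{Enc}(s)),\qquad v=G(s).$$
The model $A$ contains $\kappa,\Phi,pk$, and it samples $s$ and the ciphertext. It can be read off the beginning of $x$, so it is strong. For large $\kappa$, the length $l(Au)$ is bounded by a polynomial that does not depend on $N=l(v)$. Choose a polynomial $N\ge2l(Au)+2\kappa$.

*Constructing the predictor:* Let $\nu^2$ be a positive negligible bound on the probability that $s$ is decrypted wrongly. Call a pair of keys *good* if for this pair that probability is at most $\nu$. With probability at least $1-2\nu$ over $pk$, at least half of the coin strings that produce $pk$ produce a good pair.

Given a good pair, let $Q$ output $1/2$ on the positions of $u$. After that, $Q$ decrypts the seed, applies $G$, and gives probability $1-2^{-\kappa}$ to each bit of the result. Then
$$\mathbf E[-\log Q(v|u)]\le N(2^{1-\kappa}+\nu\kappa),$$
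which is negligible. This expectation is the sum of the left-hand side of (2) and the expectation of $m$. Both are non-negative, so both are negligible. In particular, $m\le1$ except with negligible probability.

*Proving sufficiency:* Let $\pi$ be the probability of $pk$. By Lemma 1, with probability at least $31/32-o(1)$ there is $\sigma$ of length at most $-\log\pi+7$ such that the coins $\Phi(\sigma0\dots0)$ produce a good pair with public key $pk$. Let $a$ be the program that contains $\kappa,\Phi,\sigma$ and prints $(A,Q)$.

The probability of $x$ in the whole experiment is $P(x)=2^{-l(\Phi)}\pi P_A(x)$. Therefore
$$l(a)-\log P_A(x)\le-\log P(x)+O(\log\kappa).$$
Let $n=l(x)$. At most $2^i$ strings have complexity $i$, and only $n+O(1)$ values of $i$ occur. So the probability that $-\log P(x)>C(x)+2\log n$ is $O(1/n)$.

Hence there is a strictly increasing integer polynomial $t_0$ such that, for large $\kappa$ and with probability at least $0.9$, the following holds. For every $t\in[t_0(\kappa),t_0(\kappa+1))$, the program $a$ is a $t$-explanation of $x$, its predictor is accurate beyond position $l(u)$, and $m\le1$.

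*Constructing the distinguisher:* Given $(pk,\mathrm{Enc}(s),v)$, choose $\Phi$ and form $A$, $u$ and $x=uv$. Choose two random tapes. Try all programs of length at most $c'\log\kappa$ for $\kappa^{c'}$ steps, where $c'$ is a large constant. Accept in any of the following cases.

1. On the first tape, some program maps $A$ to a predictor $Q'$ with $Q'(x)\ge2^{\kappa-N}$.
2. On the first tape, some program maps $(A,x)$ to a string $z$ with $l(z)\le N-\kappa$, and on the second tape some program maps $(A,u,z)$ to $v$.
3. On the first tape, some program prints a predictor $Q'$ with $Q'(Ax)\ge2^{\kappa-N}$.

For fixed $A$, $u$ and tapes, at most $\kappa^{O(1)}2^{N-\kappa}$ strings $v$ are accepted. So a uniform $v$ is accepted with negligible probability.

Now let $v=G(s)$, and assume that one of the properties holds for some $t\in[t_0(\kappa),t_0(\kappa+1))$.

Under (I), with probability at least $0.9\cdot2/3$ over $A$ and the tape, we obtain a predictor with expected code length at most $l(u)+2$. By Markov's inequality, it codes $x$ in at most $2l(u)+4\le N-\kappa$ bits with probability at least $1/2$. This is case 1.

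Under (II), we have
$$l(z)\le C(z|A,u)+c\log t\le C(v|A,u)+O(\log t)\le m+O(\log t)\le N-\kappa.$$
So case 2 occurs with probability at least $0.9\cdot4/9$.

Under (III), apply (3) to the constant predictor $1/2$ for $Au$. We get
$$h^{t^c}_{Ax}(O(\log t))\le l(Au)+m+c\log t\le N-\kappa.$$
So case 3 occurs with probability at least $0.9/2$.

In each case the distinguisher accepts with probability at least $0.3$. By Lemma 3, the scheme is broken on the set of those $\kappa$ whose interval contains a value of $t$ with the property. This set is infinite, and it is cofinite if the property holds for all large $t$. □

This completes the proof of Theorem 5.

The polynomial $N$ may be taken arbitrarily large, so there is no middle ground. If public-key encryption exists, then for every $\theta>0$ we get strings of length $n$ that the description codes in at most $n^\theta$ bits. Any predictor computed in polynomial time from the model needs, with overwhelming probability, at least $n-n^\theta$ bits for them.

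Property (I) does not mention the prefix $u$. For (II) and (III), our counterexample uses a non-empty prefix, because the ciphertexts of a general scheme need not be predictable even with the secret key. So the first question remains open.

**Question 1.** *Assume that (II) holds for all large $t$, but only for the empty prefix $u$. Does it follow that public-key encryption does not exist?*

For an inaccurate predictor we have matched only the expected code length. The second question is whether this can be done for the individual string.

**Question 2.** *Assume that infinitely-often public-key encryption does not exist. Given the model of any $t$-explanation of $x$ with predictor $Q$, can one construct in randomized time $t^{O(1)}$, with $O(\log t)$ bits of advice, a predictor $Q'$ with $Q'(x)\ge t^{-O(1)}Q(x)$?*
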